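# NO-GAP SECOND-ORDER CONDITIONS FOR MATRIX INEQUALITY STATE CONSTRAINTS UNDER A RANK CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimization problems with a semidefinite constraint on a matrix function of Sobolev class $H^k$ on an interval. State constraints of order $k$ are the model case. We obtain an explicit second-order condition that is necessary and sufficient for quadratic growth. Besides nondegeneracy, a Legendre condition and smoothness of the trajectory, it requires a rank condition on the multiplier at the accumulation points of its support. There may be infinitely many junctions and changes of rank, and isolated atoms may be arbitrarily degenerate. For every $k\ge3$, a polynomial example shows that without the rank condition no curvature term determined by the constraint and the multiplier can close the gap.

## 1. Introduction

We study the problem

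$$(\mathcal P)\qquad \text{minimize } f(z)\quad\text{subject to}\quad G(z)(t)\succeq0\ \ (t\in T),\qquad H(z)=0 .$$

Here $T$ is a compact interval, $Z$ is a Hilbert space, $Y$ is a Banach space, and $X=H^k(T,\mathbb V)$ with $k\ge1$. The maps $f:Z\to\mathbb R$, $G:Z\to X$ and $H:Z\to Y$ are of class $C^2$ near the point considered. The space $\mathbb V$ is a subspace of the symmetric matrices $\mathbb S^N$ that contains $I$ and is closed under squaring. Finitely many such constraints may be present. This covers scalar inequalities, second-order cones, and real or Hermitian matrix inequalities.

The model is a control problem in which the state is confined to a set $Q(t)$ described by a matrix inequality of order $k$. Such a set is curved and has corners, and a trajectory may pass between its faces infinitely often.

Let $\hat z$ be feasible and $x=G(\hat z)$. We call $\hat z$ *stationary* if there are a positive semidefinite $\mathbb V$-valued measure $\mu$ with $\langle\mu,x\rangle=0$ and $\lambda\in Y^*$ such that

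$$L=f-\langle\mu,G\rangle+\langle\lambda,H\rangle$$

satisfies $L'(\hat z)=0$. *Quadratic growth* means that, for some $c>0$, $f(z)\ge f(\hat z)+\frac c2\|z-\hat z\|^2$ for all feasible $z$ near $\hat z$. Derivatives without an argument are taken at $\hat z$.

Kawasaki [9] found that infinitely many inequalities add an "envelope" term to the Hessian in second-order necessary conditions. Cominetti [6] extended this to general convex constraints. For qualified constraints with a unique multiplier, the condition reads

$$L''(z,z)+2\pi(G'z)\ge0\qquad(z\in\ker H'). \tag{1.1}$$

Here $\pi(d)=+\infty$ if $\langle\mu,d\rangle\ne0$, and otherwise

$$\pi(d)=\inf\{\langle\mu,v\rangle:\ v\in C(T,\mathbb V),\ x+\varepsilon d+\varepsilon^2v\succeq0\text{ for all small }\varepsilon>0\}. \tag{1.2}$$

Páles and Zeidan [10] evaluated this term for every constraint $x(t)\in Q(t)$ in which $Q$ is lower semicontinuous and has closed convex values with interior points. They expressed it as an integral built from the support functions of the sets $Q(t)$. Their conditions are only necessary, which leaves two questions.

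(i) Is there an explicit envelope term that makes the strict form of (1.1) equivalent to quadratic growth?

(ii) Is some strengthened form of (1.1) itself sufficient?

For a single matrix inequality, with no parameter $t$, the answer is due to Shapiro [11]. For scalar state constraints it is due to Bonnans and Hermant [1], [2]; see also [4]. These papers assume finitely many boundary arcs and touch points, and a nonzero second derivative at the touch points that carry mass. The general theories of Bonnans and Shapiro [3] and of Christof and Wachsmuth [5] give no-gap conditions under hypotheses such as second-order regularity or Mosco regularity. We know of no earlier answer for matrix state constraints whose rank changes.

The term that we obtain is

$$\Psi(d)=\int_T\langle d\,x^\dagger d,\,\mathrm d\mu\rangle+\sum_{t\text{ atom of }\mu}\gamma(t)\,\operatorname{tr}\mu(\{t\}). \tag{1.3}$$

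Here $x^\dagger$ is the pseudoinverse, so the integrand is Shapiro's term. The number $\gamma(t)$ is the value of a finite-dimensional convex program. Whatever the order $k$ and the degeneracy of the contact, this program involves at most four derivatives of $x$ and two of $d$.

Theorem 5.1 answers (i) with this term, and answers (ii) positively for $k\ne2$. It assumes nondegeneracy, a Legendre condition, $x\in W^{2k-1,\infty}$, and a rank condition (RC) at the accumulation points of $\operatorname{supp}\mu$. Theorem 4.3 shows that, for every $k\ge3$, the answer to (i) is negative without (RC), even for $2\times2$ matrices and polynomial $x$ and $\mu$.

Section 2 introduces (RC) and a local reduction. Section 3 identifies $\Psi$ as the limit of the second-order difference quotients of the constraint. Section 4 compares it with known terms and contains the counterexample. Section 5 gives the optimality conditions, applies them to control-affine systems with quadratic control cost, and ends with an example.

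## 2. Preliminaries on matrix functions

We write $\langle a,b\rangle=\operatorname{tr}ab$ and $a[w]=w^Taw$. The letter $K$ denotes constants.

The space $\mathbb V$ contains $ab+ba$, $aba$ and all polynomials in $a$ whenever $a,b\in\mathbb V$. The span of $I$ and of anticommuting symmetric involutions gives a second-order cone. The orthogonal projection onto $\mathbb V$ preserves semidefiniteness (cf. [7]). Indeed, if $b$ is the projection of $a\succeq0$, its negative part $b_-$ lies in $\mathbb V$, and $-\langle b_-,b_-\rangle=\langle a,b_-\rangle\ge0$.

If there are several constraints, Sections 2–4 apply to each one separately, and the resulting functionals are added.

Throughout Sections 2–4, $x\in W^{2k-1,\infty}(T,\mathbb V)$, $x\succeq0$, and $\mu$ is a finite positive semidefinite $\mathbb V$-valued measure with $\langle\mu,x\rangle=0$. Write $\mu=\xi|\mu|$, where $|\mu|=\operatorname{tr}\mu$, $\xi\succeq0$ and $\operatorname{tr}\xi=1$. "Almost everywhere" refers to $|\mu|$.

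A direction $d\in X$ is *critical* if $\langle\mu,d\rangle=0$ and $d(t)[w]\ge0$ for all $t\in T$ and $w\in\ker x(t)$. Then almost every point, and in particular every atom, satisfies

$$x\xi=0,\qquad\langle\xi,d\rangle=0. \tag{2.1}$$

We call such points *typical*.

**Reduction at a point.** We use the customary Schur complement (cf. [3], [11]). Fix $t_0$ with $m=\dim\ker x(t_0)\ge1$. Let the columns of $E$ and $E'$ be orthonormal bases of the kernel and the range of $x(t_0)$. Near $t_0$ put

$$x_1=E'^TxE'\succ0,\qquad S=E-E'x_1^{-1}E'^TxE,\qquad U=(E',S).$$

Then $U$ is invertible and as smooth as $x$, and

$$U^TxU=\begin{pmatrix}x_1&0\\0&y\end{pmatrix},\qquad U^TdU=\begin{pmatrix}p&q\\q^T&e\end{pmatrix},\qquad y\succeq0,\quad y(t_0)=0. \tag{2.2}$$

Let $d$ be critical and put $\eta=E^T\xi E$, so that $\operatorname{tr}\eta\le1$. Since $\ker x=S\ker y$, the form $e$ is nonnegative on $\ker y$. At typical points we have $\xi=S\eta S^T$, $y\eta=0$ and $\langle\eta,e\rangle=0$. At a typical point where $y=0$, it follows that $e\eta=0$ and

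$$\langle\xi,d\,x^\dagger d\rangle=\langle\eta,q^Tx_1^{-1}q\rangle. \tag{2.3}$$

Indeed, for $w$ in the range of $\xi$, the vector $dw$ lies in the range of $x$. Hence $x^\dagger[dw]=\sup_u(2u^Tdw-x[u])$, and this supremum can be computed in the frame $U$.

**The rank condition.** If $k\ge2$ and $t_0$ is interior to $T$, then $\dot y(t_0)=0$, and we put $\nu(t_0)=\dim\ker\ddot y(t_0)$. This is the number of eigenvalues of $x(t)$ that are $o(|t-t_0|^2)$. If $k=1$ or $t_0$ is an endpoint, we put $\nu(t_0)=m$. In all cases

$$\dim\ker x(t)\le\nu(t_0)\le m\qquad\text{for }t\ne t_0\text{ near }t_0. \tag{2.4}$$

Thus $\nu(t_0)$ bounds the rank of the multiplier near $t_0$. We ask that this bound be attained.

**(RC)** If $t_0$ is an accumulation point of $\operatorname{supp}\mu$, then the set $\{t\ne t_0:\operatorname{rank}\xi(t)=\nu(t_0)\}$ has positive measure in every neighborhood of $t_0$.

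The condition is void when $\mu$ has finite support. It holds automatically wherever $\nu(t_0)\le1$, hence at simple zero eigenvalues and for scalar constraints. It also holds at every accumulation point of strictly complementary arcs or atoms on which $x$ has the same rank as at that point.

A function in $H^k$ is *flat* at $t$ if it vanishes there together with its first $k-1$ derivatives. By Taylor's formula, it is flat at each accumulation point of its zeros. The next lemma is standard; the idea goes back to Whitney [12].

**Lemma 2.1.** *Let $J$ be a compact interval and let $u\in H^k(J)$ be flat on a compact set $F_0\subset J$. Choose smooth functions $0\le\chi_\rho\le1$ that equal $1$ within distance $2\rho$ of $F_0$, vanish beyond distance $3\rho$, and satisfy $|\chi_\rho^{(j)}|\le K\rho^{-j}$ for $j\le k$. Then $\chi_\rho u\to0$ in $H^k(J)$ as $\rho\to0$.*

*Proof.* The set $O_\rho=\{t\in J:0<\operatorname{dist}(t,F_0)\le3\rho\}$ is a union of nonoverlapping intervals of length at most $3\rho$, each with an endpoint in $F_0$. Hence

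$$\|u^{(j)}\|_{L^2(O_\rho)}\le(3\rho)^{k-j}\|u^{(k)}\|_{L^2(O_\rho)}=o(\rho^{k-j}).$$

Also, $u^{(k)}$ vanishes Lebesgue almost everywhere on $F_0$. Now apply the Leibniz rule. □

## 3. Second-order variations of the constraint

For $d\in X$ and $\varepsilon>0$ let

$$\Delta_\varepsilon(d)=\begin{cases}\langle\mu,d\rangle/\varepsilon&\text{if }x+\varepsilon d\succeq0\text{ on }T,\\+\infty&\text{otherwise.}\end{cases}$$

We first define the numbers $\gamma$ in (1.3). Let $d$ be critical, let $k\ge2$, and make the reduction at $t_0$. Use the local parameter $\tau=t-t_0$ at an interior point. At an endpoint use instead $|t-t_0|=\tau^2$, with $\tau$ of either sign.

We say that $t_0$ is of the *first kind* if it is interior and $k=2$. Then

$$y=\tau^2A_2+O(\tau^3),\qquad e=D_0+\tau D_1+o(\tau).$$

In the remaining cases with $k\ge2$ it is of the *second kind*. Then

$$y=\tau^2A_2+\tau^3A_3+\tau^4A_4+o(\tau^4),\qquad e=D_0+\tau D_1+\tau^2D_2+o(\tau^2),$$

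and we put

$$\mathcal A(w,v)=A_4[w]+2v^TA_3w+A_2[v],\qquad\mathcal D(w,v)=D_2[w]+2v^TD_1w+D_0[v].$$

Let $t_0$ be an atom, $W$ the range of $\eta(t_0)$, and $W_0=W\cap\ker A_2$. Define $\gamma(t_0)$ as the infimum of $\langle\eta(t_0),C\rangle$ over the matrices $C\in\mathbb S^m$ satisfying

$$s^2A_2[w]+sD_1[w]+C[w]\ge0\qquad(s\in\mathbb R,\ w\in W) \tag{3.1}$$

and, for points of the second kind, also

$$s^2\mathcal A(w,v)+s\mathcal D(w,v)+C[w]\ge0\qquad(s\ge0,\ w\in W_0,\ v\in\mathbb R^m). \tag{3.2}$$

Only the restriction of $C$ to $W$ matters, and this restriction is positive semidefinite. So a finite infimum is attained at some $C\succeq0$.

Put $\gamma(t)=0$ if $t$ is not an atom or if $k=1$. Finally, let

$$\omega=\langle\xi,d\,x^\dagger d\rangle+\gamma,\qquad\Psi(d)=\int_T\omega\,\mathrm d|\mu|\in[0,\infty],$$

and let $\Psi(d)=+\infty$ if $d$ is not critical.

**Theorem 3.1.** (i) *If $\varepsilon_n\to0$ and $d_n\rightharpoonup d$ in $X$, then $\liminf\Delta_{\varepsilon_n}(d_n)\ge\Psi(d)$.*

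(ii) *If* (RC) *holds and $\Psi(d)<\infty$, there are $d_\varepsilon\to d$ in $X$ with $\Delta_\varepsilon(d_\varepsilon)\to\Psi(d)$ as $\varepsilon\to0$.*

(iii) *If, in addition, $k\ne2$, there are $h_j,C_j\in X$ such that*

$$h_j\to d,\qquad\langle\mu,h_j\rangle=0,\qquad\limsup_j\langle\mu,C_j\rangle\le\Psi(d),$$

*and, for each $j$, $x+\varepsilon h_j+\varepsilon^2C_j\succeq0$ for all small $\varepsilon$.*

Thus, under (RC), $\Delta_\varepsilon$ converges to $\Psi$ in the sense of Mosco.

*Proof of* (i). We may assume that $\Delta_{\varepsilon_n}(d_n)$ has a finite limit. Then $d_n\to d$ in $C^{k-1}$, $d$ is critical, and $\langle\xi,d_n\rangle\ge0$ almost everywhere. By Fatou's lemma, it suffices to prove that $\liminf\langle\xi,d_n\rangle/\varepsilon_n\ge\omega$ at each typical point $t_0$.

Reduce at $t_0$, denote the blocks of $d_n$ by $p_n,q_n,e_n$, and put

$$\hat e_n=e_n-\varepsilon_nq_n^T(x_1+\varepsilon_np_n)^{-1}q_n.$$

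Then $\hat e_n\to e$ in $C^{k-1}$ and $y+\varepsilon_n\hat e_n\succeq0$ near $t_0$. In view of (2.3), we must show that

$$\liminf\langle\eta(t_0),\hat e_n(t_0)\rangle/\varepsilon_n\ge\gamma(t_0).$$

Since $\hat e_n(t_0)\succeq0$, only atoms with $k\ge2$ need attention. Suppose that the lower limit is finite, and pass to a subsequence realizing it. Along a further subsequence, the restrictions of $\hat e_n(t_0)/\varepsilon_n$ to $W$ converge to a form $C$.

The Taylor coefficients of $\hat e_n$ converge to the $D_j$, and the remainders are uniform in $n$. Evaluate $\varepsilon_n^{-2}(y+\varepsilon_n\hat e_n)[w]$ at $\tau=s\varepsilon_n$. The limit gives (3.1). For the second kind, evaluate $\varepsilon_n^{-2}(y+\varepsilon_n\hat e_n)[w+\tau v]$ at $\tau=\pm\sqrt{s\varepsilon_n}$ and average the two values. The odd powers of $\tau$ cancel, and the limit gives (3.2). Thus $\langle\eta(t_0),C\rangle\ge\gamma(t_0)$. □

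The proof of (ii) and (iii) takes four steps. We may take $\mathbb V=\mathbb S^N$, since projection onto $\mathbb V$ preserves feasibility and the pairing with $\mu$. Fix $d$ with $\Psi(d)<\infty$.

**Step 1. Localization.** A *variation* on a compact interval $J\subset T$ consists of a *direction* $h\in H^k(J)$ and a family $C_\varepsilon\in H^k(J)$ such that:

- $\langle\xi,h\rangle=0$ almost everywhere on $J$;
- $x+\varepsilon h+\varepsilon^2C_\varepsilon\succeq0$ on $J$ for all small $\varepsilon$;
- $C_\varepsilon$ is uniformly bounded, converges pointwise to some $C_0$, and $\varepsilon C_\varepsilon\to0$ in $H^k(J)$.

Its *cost* is the function $c=\langle\xi,C_0\rangle$. If $k\ne2$, we also require that $C_\varepsilon$ be independent of $\varepsilon$. A *reduced variation* is defined in the same way, with $(y,\eta)$ in place of $(x,\xi)$.

Variations can be combined by smooth partitions of unity, and their directions and costs combine accordingly. They can also be rescaled to $(\alpha h,\alpha^2C_{\alpha\varepsilon})$ with $\alpha>0$. Hence, for $0<\vartheta<1$, two variations with directions $h,h_*$ and costs $c,c_*$ yield one with

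$$\text{direction }h+\vartheta h_*\quad\text{and cost }\ \frac c{1-\vartheta}+\vartheta c_*. \tag{3.3}$$

Call $J$ *good* if it carries variations for which

$$\|h-d\|_{H^k(J)}+\int_J(c-\omega)_+\,\mathrm d|\mu|$$

is arbitrarily small. Let $F$ be the closed set of points having no good interval as a neighborhood in $T$. By a partition of unity, every compact interval disjoint from $F$ is good. Our aim is to show that $F$ is empty.

For $\delta>0$, the form $d+\delta I$ is positive definite on each $\ker x(t)$. By compactness, $x+\varepsilon(d+\delta I)\succeq0$ for small $\varepsilon$. Consequently $F\subset\operatorname{supp}\mu$.

**Lemma 3.2.** *Let a reduction be valid on $J$, with $y=0$ on $F_0=F\cap J$. Let $h_*$ be the direction of a reduced variation on $J$. Suppose that, for each $\vartheta\in(0,1)$, some reduced variation on a neighborhood of $F_0$ in $J$ satisfies*

$$h-e-\vartheta h_*\ \text{ is flat on }F_0,\qquad c\le\gamma+\vartheta\ \text{ almost everywhere on }F_0. \tag{3.4}$$

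*Then $J$ is good.*

*Proof.* Lift the reduced variation $(h,C_\varepsilon)$ to the pair whose matrices in the frame $U$ are

$$\begin{pmatrix}p&q\\q^T&h\end{pmatrix},\qquad\begin{pmatrix}0&0\\0&C_\varepsilon+q^Tx_1^{-1}q+\vartheta I\end{pmatrix}.$$

Taking the Schur complement shows that this is a variation. Denote its direction by $\bar h$ and its cost by $\bar c$. Lift the variation belonging to $h_*$ by bordering it with zero blocks, and call its direction $\bar h_*$. Then $\bar h-d-\vartheta\bar h_*$ is flat on $F_0$. By (2.3), $\bar c\le\omega+2\vartheta$ almost everywhere on $F_0$.

The points of $J$ at distance at least $\rho$ from $F_0$ form finitely many intervals disjoint from $F$. On them choose variations whose directions $h'$ and costs $c'$ approximate $d$ and $\omega$ as in the definition of a good interval. By (3.3), there is a variation on $J$ with direction

$$\chi_\rho\bar h+(1-\chi_\rho)(h'+\vartheta\bar h_*)=d+\vartheta\bar h_*+\chi_\rho(\bar h-d-\vartheta\bar h_*)+(1-\chi_\rho)(h'-d)$$

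and cost $\chi_\rho\bar c+(1-\chi_\rho)\big(c'/(1-\vartheta)+\vartheta c_*\big)$.

Choose first $\vartheta$, then $\rho$, and then $(h',c')$. Lemma 2.1, dominated convergence and the integrability of $\omega$ show that $J$ is good. □

We next verify (3.4), with $\{t_0\}$ in place of $F_0$, at every $t_0\in\operatorname{supp}\mu$. We always have $D_0:=e(t_0)\succeq0$. At an atom, $D_0W=0$. For the second kind, $y\succeq0$ implies $A_3[w]=0$ on $\ker A_2$.

At an atom with $k\ge2$, fix a minimizing $C\succeq0$ and let $P$ be the orthogonal projection onto $W^\perp$. Apply (3.1) to $w\in W_0$, and then to $w+u/s$ with $s\to\infty$. This gives

$$D_1[w]=0,\qquad A_2[u]+2u^TD_1w+C[w]\ge0\qquad(w\in W_0,\ u\in W). \tag{3.5}$$

**Step 2. Isolated points of the support.**

**Lemma 3.3.** *If $t_0$ is isolated in $\operatorname{supp}\mu$, then there are reduced variations near $t_0$ satisfying* (3.4) *at $t_0$.*

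*Proof.* If $k=1$, take $h=D_0$, $h_*=0$ and $C_\varepsilon=0$.

Let $k\ge2$. Put $g=D_0+\tau D_1$ for the first kind and $g=e$ for the second. We claim that

$$\Lambda:=y+\varepsilon(g+\vartheta P)+\varepsilon^2(C+\vartheta I)\succeq0\quad\text{if }\varepsilon\text{ is small and }\tau^2\le R\varepsilon, \tag{3.6}$$

for some $R>0$ in the first case and for every $R>0$ in the second.

Otherwise there are sequences $\varepsilon\to0$, $\tau$ and unit vectors $w$ with $\Lambda[w]<0$. The numbers $s=\tau^2/\varepsilon$ are bounded, and $s\to0$ for the first kind. We suppress the index and pass to subsequences freely.

Split $w=w_0+w'$ with $w_0\in W_0$ and $w'\perp W_0$. We have $y[w_0]\ge0$, $yw_0=O(\tau^3)$ and $D_1[w_0]=0$. Moreover, $A_2+P$ is positive definite on $W_0^\perp$. Since $\tau^2\le K\varepsilon$, it follows that, for some $\kappa>0$,

$$0>\Lambda[w]\ge\kappa\tau^2|w'|^2+\tfrac12\vartheta\varepsilon|Pw|^2-K\varepsilon|\tau||w'|-K\varepsilon^2.$$

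Hence $u=\tau w'/\varepsilon$ is bounded and $|Pw|^2\le K\varepsilon$.

Suppose that $\tau/\varepsilon$ has a finite limit $s_*$. Then $w\to w_*\in W$. Divide by $\varepsilon^2$ and discard the nonnegative terms containing $D_0$ and $P$. We obtain

$$(s_*^2A_2+s_*D_1+C)[w_*]+\vartheta\le0, \tag{3.7}$$

which contradicts (3.1).

Therefore $\varepsilon/\tau\to0$ and $w'\to0$. For the second kind, expansion gives

$$\varepsilon^{-2}\Lambda[w]\ge s^2\mathcal A(w_0,u/s)+s\mathcal D(w_0,u/s)+C[w_0]+\vartheta-o(1),$$

which contradicts (3.2). For the first kind, $|Pu|^2\le Ks\to0$ and

$$\varepsilon^{-2}\Lambda[w]\ge A_2[u]+2u^TD_1w_0+C[w_0]+\vartheta-o(1),$$

which contradicts (3.5) in the limit. This proves (3.6).

Now let $\tau$ be small and $\tau^2>R\varepsilon$. Apply (3.6) with $\tau^2/R$ in place of $\varepsilon$, and take a convex combination with $y\succeq0$. This gives

$$y+\varepsilon(g+\vartheta P+\beta\tau^2I)\succeq0,\qquad\beta=\|C+\vartheta I\|/R.$$

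Together with (3.6), it shows that $h=g+\vartheta P+\beta\tau^2I$ and $C_\varepsilon=C+\vartheta I$ form a reduced variation near $t_0$. Its cost at $t_0$ is $\gamma(t_0)+\vartheta$.

For the first kind, $\tau^2$ is flat at $t_0$, and we take $h_*=P$. For the second kind, choose $R$ so that $\beta=\vartheta$, and take $h_*=P+\tau^2I$. In both cases $h_*\succeq0$ and $h_*(t_0)W=0$, so $h_*$ is the direction of a reduced variation. □

**Step 3. Accumulation points of the support.**

**Lemma 3.4.** *If* (RC) *holds and $t_0$ is an accumulation point of $\operatorname{supp}\mu$, then there are reduced variations near $t_0$ satisfying* (3.4) *at $t_0$.*

*Proof.* Choose typical points $t_i\to t_0$, $t_i\ne t_0$, with $\operatorname{rank}\eta(t_i)=\nu(t_0)$.

If $\nu(t_0)=m$, then $\eta(t_i)\succ0$, so $y(t_i)=0$ and $e(t_i)=0$. Hence $e$ is flat at $t_0$, and the zero variations suffice.

We may therefore assume that $k\ge2$ and that $t_0$ is interior. The function $\tilde y=y/\tau^2$ belongs to $W^{2k-3,\infty}$, and $\tilde y(t_0)=A_2$. Let $\Pi$ be the spectral projection of $\tilde y$ belonging to its $\nu(t_0)$ smallest eigenvalues. Near $t_0$ it is a smooth function of $\tilde y$. Write $\Pi=\Pi_0+\Theta$, where $\Pi_0$ projects onto $\ker A_2$ and $\Theta=O(\tau)$.

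For $\tau\ne0$, the range of $\Pi$ contains $\ker y$. At $t_i$, both spaces equal the range of $\eta$. Thus

$$y\Pi=0,\qquad\Pi e\Pi=0\qquad\text{at }t_i. \tag{3.8}$$

Letting $i\to\infty$, we obtain first $D_0\Pi_0=0$ and then $\Pi_0D_1\Pi_0=0$.

*Choice of the direction.* If $k\ge3$, put $h=e-\Pi e\Pi$ and $h_*=0$. Here $\Pi\in H^k$, and $\Pi e\Pi$ is flat at $t_0$ by (3.8).

If $k=2$, let $P'$ project onto $(W+\ker A_2)^\perp$, where $W=\{0\}$ if $t_0$ is not an atom. Put

$$g=D_0+\vartheta P'+\tau D_1,\qquad h=g-\Pi g\Pi,\qquad h_*=P'-\Pi P'\Pi.$$

Since $y\in W^{3,\infty}$, we have $\Theta^{(j)}=O(|\tau|^{1-j})$ for $j\le2$. Hence

$$\Pi g\Pi=\Theta(D_0+\vartheta P')\Theta+\tau(\Theta D_1\Pi_0+\Pi_0D_1\Theta+\Theta D_1\Theta)$$

belongs to $W^{2,\infty}$ and is $O(\tau^2)$. The same holds for $\Pi P'\Pi$.

In both cases the flatness requirement in (3.4) is met. Moreover,

$$\Pi h\Pi=0,\qquad h=B+\tau D_1+O(\tau^2),\qquad B\succeq0,\qquad B\Pi_0=0,$$

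and $BW=0$ at an atom. In particular, $\langle\eta,h\rangle=0$ almost everywhere and $h\Pi=O(\tau)$.

For a unit vector $w$ and $w'=w-\Pi w$ we get, with some $\kappa>0$,

$$\begin{aligned}(y+\varepsilon h)[w]&\ge\tau^2\tilde y[w']+2\varepsilon w'^Th\Pi w+\varepsilon h[w']\\&\ge\kappa\tau^2|w'|^2+\varepsilon B[w']-K\varepsilon|\tau||w'|\ \ge\ -K_1\varepsilon^2.\end{aligned} \tag{3.9}$$

So $(h,K_1I)$ is a reduced variation. The same estimate applies to $h_*$. This finishes the proof if $t_0$ is not an atom.

*The cost at an atom.* We claim that, for some $M>0$, the matrix $C'=C+\vartheta I+MP$ satisfies

$$y+\varepsilon h+\varepsilon^2C'\succeq0 \tag{3.10}$$

whenever $\varepsilon,|\tau|\le1/M$ and, if $k=2$, also $\tau^2\le\varepsilon/M$.

Otherwise take violating $\varepsilon$, $\tau$ and unit vectors $w$ along a sequence $M\to\infty$. By (3.9), $u=\tau w'/\varepsilon$ is bounded, $Pw\to0$, and $B[w']\le K\varepsilon$. If $\tau/\varepsilon$ has a finite limit, we reach the contradiction (3.7) again.

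So we may assume that $\varepsilon/\tau\to0$. Then $w'\to0$, and along a subsequence

$$w\to w_*\in W_0,\qquad u\to u_*,\qquad\Theta w_*/\tau\to v.$$

The first line of (3.9) yields

$$A_2[u_*]+2u_*^T(D_1w_*+Bv)+C[w_*]+\vartheta\le0. \tag{3.11}$$

If $k=2$, then $B[u]\le K\tau^2/\varepsilon\to0$. Hence $Bu_*=0$ and $u_*\in W+\ker A_2$. Because $\Pi_0D_1\Pi_0=0$, a summand of $u_*$ in $\ker A_2$ does not affect (3.11). This contradicts (3.5).

If $k\ge3$, then $B=D_0$ and $\Pi w_*=w_*+\tau v+O(\tau^2)$. Therefore

$$y[\Pi w_*]=\tau^4\mathcal A(w_*,v)+o(\tau^4),\qquad e[\Pi w_*]=\tau^2\mathcal D(w_*,v)+o(\tau^2).$$

By (3.8), $\mathcal A(w_*,v)=\mathcal D(w_*,v)=0$. The quadratic function $\mathcal A(w_*,\cdot)$ is nonnegative because $y\succeq0$, so $v$ minimizes it. Thus

$$s^2\mathcal A(w_*,v+u_*/s)=A_2[u_*],\qquad s\mathcal D(w_*,v+u_*/s)\to2u_*^T(D_1w_*+D_0v)$$

as $s\to\infty$. Now (3.2) contradicts (3.11). This proves (3.10).

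For $k\ge3$, the required variation is $(h,C')$. For $k=2$, take a smooth $0\le\chi\le1$ supported in $[-1,1]$ with $\chi(0)=1$, and put

$$C_\varepsilon=\chi(\varepsilon^{-3/5}\tau)\,C'+\big(1-\chi(\varepsilon^{-3/5}\tau)\big)K_1I.$$

Feasibility follows from (3.9) and (3.10), and $\|\varepsilon C_\varepsilon\|_{H^2}=O(\varepsilon^{1/10})$. In both cases the cost at $t_0$ is $\gamma(t_0)+\vartheta$. □

**Step 4. Proof of Theorem 3.1 (ii) and (iii).** By Lemmas 3.2–3.4, $F$ has no isolated point. Suppose that $F\ne\emptyset$. Choose $t_0\in F$ at which the rank of $x$ is largest among the points of $F$. Reduce at $t_0$, and let $J$ be a compact neighborhood of $t_0$ inside the relatively open interval where the reduction is valid.

By the choice of $t_0$, we have $\dim\ker x\ge m$ on $F$, and $y=0$ on $F\cap J$. Each $t\in F\cap J$ is an accumulation point of $F$, so (2.4) gives $\nu(t)=m$. By (RC), $t$ is an accumulation point of typical points where $\eta\succ0$. At these points $y=0$ and $e=0$. Hence $e$ is flat on $F\cap J$. Lemma 3.2, applied with the zero variations, shows that $J$ is good. This contradicts $t_0\in F$.

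Thus $T$ is good. There are variations on $T$ with directions $h_j\to d$ and costs satisfying $\limsup\int c_j\,\mathrm d|\mu|\le\Psi(d)$. This proves (iii). For each of them,

$$\Delta_\varepsilon(h_j+\varepsilon C_{j,\varepsilon})\to\int c_j\,\mathrm d|\mu|.$$

A diagonal choice of $j$, together with (i), proves (ii). □

## 4. Comparison with known envelope terms

We first solve the program defining $\gamma$ in two cases.

**Proposition 4.1.** *Let $k\ge2$, let $d$ be critical, and let $t_0$ be an interior atom.*

(i) *Let $N=1$. If $\ddot x(t_0)>0$ or $\dot d(t_0)\ne0$, then $\gamma(t_0)=\dot d(t_0)^2/(2\ddot x(t_0))$. Otherwise $\gamma(t_0)=0$ for $k=2$, and*

$$\gamma(t_0)=\frac{3\min(\ddot d(t_0),0)^2}{2x^{(4)}(t_0)}\qquad\text{for }k\ge3.$$

*Here $0/0=0$ and $a/0=+\infty$ for $a>0$.*

(ii) *Let $A_2$ be positive definite on $W$. Write $\eta(t_0)=\sum\eta_iw_iw_i^T$ with $\eta_i>0$ and $w_i^TA_2w_j=\delta_{ij}$, and put $b_{ij}=w_i^TD_1w_j$. Then*

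$$\gamma(t_0)=\frac12\sum_{i,j}\frac{\eta_i\eta_j}{\eta_i+\eta_j}\,b_{ij}^2.$$

*Proof.* Part (i) follows by minimizing the quadratics in (3.1) and (3.2).

In (ii), $W_0=\{0\}$ and (3.2) holds automatically. Work in the basis $(w_i)$. Put $\Xi=\operatorname{diag}(\eta_i)$ and $V_{ij}=\eta_ib_{ij}/(\eta_i+\eta_j)$, so that $V+V^T=(b_{ij})$. The matrix $C=V^TV$ satisfies (3.1), because $(sI+V)^T(sI+V)\succeq0$. It has the stated cost.

Since $V\Xi$ is symmetric, so is $\Xi^{-1/2}V\Xi^{1/2}$. Hence $\Xi=\sum v_lv_l^T$ with $Vv_l=-s_lv_l$ and $s_l$ real. For any admissible $C$, (3.1) at $(s_l,v_l)$ gives $C[v_l]\ge|Vv_l|^2$. Summing over $l$ proves minimality. □

The first expression in (i) is the touch point term of [1]. For matrices, a degenerate atom can produce a term that is not piecewise quadratic. For instance, let $k\ge3$, $T=[-1,1]$, $0\le c\le1$, and

$$x=\begin{pmatrix}t^2&t^3\\t^3&t^4\end{pmatrix},\qquad\mu=\operatorname{diag}(0,1)\delta_0,\qquad d=\operatorname{diag}(1,-ct^2).$$

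Then (3.2) gives $\Psi(d)=\sup_{s\ge0}\big(cs-\frac{s^2}{1+s}\big)=(1-\sqrt{1-c})^2$.

Next we compare $\Psi$ with the term (1.2) evaluated by Páles and Zeidan.

**Corollary 4.2.** *We have $\Psi\le\pi$. If* (RC) *holds and $k\ne2$, then $\Psi$ is the lower semicontinuous hull of $\pi$ in $X$.*

*Proof.* A function $v$ admissible in (1.2) has majorants $\tilde v\in X$ that are uniformly close to it. Apply Theorem 3.1(i) to $d+\varepsilon\tilde v$ to get $\Psi\le\pi$. Under (RC), $\Psi$ is a Mosco limit and hence lower semicontinuous. Theorem 3.1(iii) finishes the proof. □

*Remark.* The exception $k=2$ is real. On $[-1,1]$ take $x=\operatorname{diag}(t^2,0)$ and $\mu=\operatorname{diag}(0,\delta_0+\mathrm dt)$. Then (RC) holds, and $\Psi(d)=\int d_{12}^2t^{-2}\mathrm dt$ for critical $d$. Every $v$ in (1.2) is continuous and satisfies $v_{22}\ge d_{12}^2/t^2$. Hence $\pi(d)\ge\Psi(d)+\dot d_{12}(0)^2$, and this gap survives taking the hull.

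We now show that the failure of (RC) cannot in general be repaired by a better formula. A *Legendre form* is a continuous quadratic form that is the sum of a coercive form and a weakly sequentially continuous one.

**Theorem 4.3.** *Let $k\ge3$, $T=[-1,1]$, $\mathbb V=\mathbb S^2$, and*

$$x=\operatorname{diag}(t^6,0),\qquad\mu=\operatorname{diag}(0,t^{2k-2})\,\mathrm dt,$$

*so that* (RC) *fails only at $0$. For a Legendre form $\mathfrak q$ on $X$, consider minimizing $\langle\mu,u\rangle+\mathfrak q(u-x)$ over $u\succeq0$. There is no function $\Phi$ from the critical directions to $[-\infty,\infty]$ such that, for every $\mathfrak q$, both of the following hold.*

(N) *If $x$ is a local minimizer, then $\mathfrak q(d)+\Phi(d)\ge0$ for all critical $d$.*

(S) *If $\mathfrak q(d)+\Phi(d)>0$ for all critical $d\ne0$, then $x$ is a local minimizer.*

*Proof.* Write $d=\begin{pmatrix}p&q\\q&e\end{pmatrix}$. At a feasible point $x+\varepsilon d$, the objective equals $\varepsilon^2(\Delta_\varepsilon(d)+\mathfrak q(d))$.

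*Claim 1. If $d_n\to d$ in norm, $\varepsilon_n\to0$, and $\Delta_{\varepsilon_n}(d_n)$ is bounded, then $\dot q(0)=0$.*

We have $e_n\ge0$ and $\int t^{2k-2}e_n\,\mathrm dt\le K\varepsilon_n$. So $e=0$ and $e_n\to0$ in $H^k$. Suppose that $\dot q(0)\ne0$. At the points $\pm\varepsilon_n^{1/6}$, feasibility gives $(1+p_n)e_n\ge q_n^2$. The values of $q_n$ there differ by $2\varepsilon_n^{1/6}(\dot q(0)+o(1))$. Hence $e_n\ge\kappa\varepsilon_n^{1/3}$ at one of the two points, with $\kappa>0$ independent of $n$.

For $0<r\le1$,

$$\max_{[-r,r]}|e_n|\le K\Big(r^{k-1/2}\|e_n^{(k)}\|_{L^2}+r^{1-2k}\int t^{2k-2}|e_n|\,\mathrm dt\Big).$$

Indeed, for $r=1$ the right side is an equivalent norm on $H^k(-1,1)$, and the general case follows by scaling. Fix $M>0$ and choose $r^{k-1/2}=M\varepsilon_n^{1/3}$. Since $k\ge3$, we have $r\ge\varepsilon_n^{1/6}$ for large $n$. In the limit we obtain $\kappa\le KM^{-2}$, which is false for large $M$.

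*Claim 2. There is a bounded family $d_\varepsilon$, with $p=1$ and $q=t$, for which $\Delta_\varepsilon(d_\varepsilon)$ is bounded.*

Let $r^{k-1/2}=\varepsilon^{1/3}$. Take a smooth $0\le\chi\le1$ supported in $[-1,1]$ and equal to $1$ near $0$. Put

$$e_\varepsilon=\chi(t/r)\,\varepsilon^{1/3}+(1-\chi(t/r))\,\varepsilon t^{-4}.$$

Feasibility holds because $t^2/(1+t^6/\varepsilon)\le\min(\varepsilon^{1/3},\varepsilon t^{-4})$. The two summands have $H^k$ norms $O(1)$ and $O(\varepsilon^{2/3}r^{-4})=o(1)$. Finally,

$$\Delta_\varepsilon(d_\varepsilon)\le2\varepsilon^{-2/3}r^{2k-1}+\int t^{2k-6}\,\mathrm dt\le4.$$

Now assume (N). Taking $\mathfrak q=\alpha\|\cdot\|^2$ with $\alpha\downarrow0$ shows that $\Phi\ge0$. Let $d$ be critical with $\dot q(0)\ne0$, let $\bar d=d/\|d\|$, and fix $c>0$. Consider

$$\mathfrak q_n(u)=n\|u-(u,\bar d)\bar d\|^2-c\,(u,\bar d)^2.$$

For some $n$, the point $x$ is a local minimizer. Otherwise there are unit vectors $d_n$ and numbers $\varepsilon_n\to0$ with

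$$\Delta_{\varepsilon_n}(d_n)+n\|d_n-(d_n,\bar d)\bar d\|^2<c.$$

A subsequence then converges in norm to $\pm\bar d$, contrary to Claim 1. So (N) gives $\Phi(d)\ge c\|d\|^2$ for every $c$, that is, $\Phi(d)=+\infty$.

It follows that $\mathfrak q(d)=\|d\|^2-c\,\dot q(0)^2$ satisfies the hypothesis of (S) for every $c$. By Claim 2, $x$ is not a local minimizer when $c$ is large. Thus (S) fails. □

## 5. Applications to optimization and control

Let $\hat z$ be a stationary point of $(\mathcal P)$ with multiplier $(\mu,\lambda)$. We use the following hypotheses.

**(R1)** $x=G(\hat z)$ belongs to $W^{2k-1,\infty}$.

**(R2)** The map $(z,M)\mapsto(G'z+Mx+xM,\ H'z)$ sends $Z\times X$ onto $X\times Y$.

**(R3)** $L''$ is a Legendre form on $Z$.

Condition (R2) is the analogue of nondegeneracy in semidefinite programming [11].

**Theorem 5.1.** *Let $\hat z$ be stationary and assume* (R1).

(i) *If* (R2) *and* (RC) *hold and $\hat z$ is a local minimizer, then $L''(z,z)+2\Psi(G'z)\ge0$ for all $z\in\ker H'$.*

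(ii) *If* (R3) *holds, then quadratic growth follows from*

$$L''(z,z)+2\Psi(G'z)>0\qquad\text{for all }z\in\ker H'\setminus\{0\}. \tag{5.1}$$

(iii) *If* (R2), (R3) *and* (RC) *hold, then quadratic growth is equivalent to* (5.1). *If also $k\ne2$, it is equivalent to the existence of $c>0$ such that*

$$L''(z,z)+2\pi(G'z)\ge c\|z\|^2\qquad\text{for all }z\in\ker H'. \tag{5.2}$$

*Proof.* Given Theorem 3.1, the argument follows the usual scheme (cf. [3], [5]). For feasible $z'$ tending to $\hat z$,

$$f(z')-f(\hat z)=\tfrac12L''(z'-\hat z,z'-\hat z)+\langle\mu,G(z')\rangle+o(\|z'-\hat z\|^2). \tag{5.3}$$

(i) Suppose that the growth inequality holds with a constant $c\ge0$. Let $z\in\ker H'$ with $\Psi(G'z)<\infty$, and take $d_\varepsilon\to G'z$ from Theorem 3.1(ii). The map

$$(z',M)\mapsto\big((I+M)G(z')(I+M),\ H(z')\big)$$

has a surjective derivative at $(\hat z,0)$ by (R2). By the Lyusternik–Graves theorem, it takes the value $(x+\varepsilon d_\varepsilon,0)$ at some

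$$z_\varepsilon=\hat z+\varepsilon z+o(\varepsilon),\qquad M_\varepsilon=o(\varepsilon).$$

Then $G(z_\varepsilon)=(I+M_\varepsilon)^{-1}(x+\varepsilon d_\varepsilon)(I+M_\varepsilon)^{-1}\succeq0$. Since $x\xi=0$ almost everywhere,

$$\langle\mu,G(z_\varepsilon)\rangle=\varepsilon^2\Delta_\varepsilon(d_\varepsilon)+o(\varepsilon^2).$$

Now (5.3) gives

$$L''(z,z)+2\Psi(G'z)\ge c\|z\|^2. \tag{5.4}$$

(ii) If growth fails, there are feasible points $\hat z+\varepsilon_nz_n$ with $\|z_n\|=1$ and $\varepsilon_n\to0$, at which $f\le f(\hat z)+o(\varepsilon_n^2)$. We may assume that $z_n\rightharpoonup z\in\ker H'$. Then

$$d_n=(G(\hat z+\varepsilon_nz_n)-x)/\varepsilon_n\rightharpoonup G'z,$$

and (5.3) gives $L''(z_n,z_n)+2\Delta_{\varepsilon_n}(d_n)\le o(1)$. By (R3), Theorem 3.1(i) and (5.1), we get $z=0$. But then (R3) yields $\liminf L''(z_n,z_n)>0$, which is impossible because $\Delta_{\varepsilon_n}\ge0$.

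(iii) The first equivalence follows from (ii) and (5.4). Growth implies (5.2) by (5.4) and $\Psi\le\pi$.

Conversely, assume (5.2) and $k\ne2$. Let $z\in\ker H'$ with $\Psi(G'z)<\infty$. Take $h_j\to G'z$ and $C_j$ from Theorem 3.1(iii). By (R2) and the open mapping theorem, there are $z_j\to z$ in $\ker H'$ and $M_j\to0$ with

$$G'z_j=h_j+M_jx+xM_j.$$

Expanding $(I+\varepsilon M_j)(x+\varepsilon h_j+\varepsilon^2C_j)(I+\varepsilon M_j)\succeq0$ in powers of $\varepsilon$ gives

$$\pi(G'z_j)\le\langle\mu,\ C_j+M_jh_j+h_jM_j+M_jxM_j\rangle.$$

So $\limsup\pi(G'z_j)\le\Psi(G'z)$, and (5.2) implies (5.1). □

We now specialize to the control problem

$$(\mathcal P^*)\qquad\begin{aligned}&\text{minimize }\int_0^1\big(\ell(t,\zeta)+\tfrac12R(t,\zeta)[z]\big)\,\mathrm dt+\phi(\zeta(1))\quad\text{over }z\in L^2(0,1;\mathbb R^n),\\&\text{subject to }\dot\zeta=a(t,\zeta)+B(t,\zeta)z,\quad\zeta(0)=\zeta_0,\quad g(t,\zeta(t))\succeq0\ \ (0\le t\le1).\end{aligned}$$

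The data are $C^\infty$, $R\succ0$, $g$ is $\mathbb V$-valued, and $g(0,\zeta_0)\succ0$. Put $g_0=g$ and $g_{j+1}=\partial_tg_j+\partial_\zeta g_j\,a$. We assume that the constraint has order $k$, in the sense that $\partial_\zeta g_j\,B\equiv0$ for $j\le k-2$.

With $\Gamma=\partial_\zeta g_{k-1}B$, the function $G(z)=g(\cdot,\zeta)$ satisfies $G(z)^{(k)}=g_k+\Gamma z$. Thus $(\mathcal P^*)$ has the form $(\mathcal P)$, with no equality constraint.

**Corollary 5.2.** *Let $\hat z$ be stationary for $(\mathcal P^*)$. Assume* (RC), *and assume that along the trajectory*

$$\{\Gamma v+Mx(t)+x(t)M:\ v\in\mathbb R^n,\ M\in\mathbb V\}=\mathbb V\qquad\text{for all }t. \tag{5.5}$$

*Then quadratic growth in $L^2$ is equivalent to* (5.1). *If $k\ne2$, it is also equivalent to* (5.2) *for some $c>0$.*

For $\mathbb V=\mathbb S^N$, condition (5.5) says that the restrictions of the forms $\Gamma v$ to $\ker x(t)$ exhaust the symmetric forms on that space. For scalar constraints it is the usual linear independence condition on the active constraints.

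*Proof.* We check (R1)–(R3). The linearized state $\zeta'$ depends compactly on $z$ in the uniform norm. Hence $L''(z,z)-\int R[z]\,\mathrm dt$ is weakly sequentially continuous, which gives (R3).

For (R2), let $d\in X$ and differentiate the equation $G'z+Mx+xM=d$ $k$ times. It becomes

$$\Gamma z+M^{(k)}x+xM^{(k)}=d^{(k)}+\text{terms linear in }\zeta',M,\dots,M^{(k-1)},$$

with coefficients in $L^2$. By (5.5), the operator on the left has a right inverse that is continuous in $t$. Use it to express $(z,M^{(k)})$ through the other variables. Together with the linearized state equation, this is a linear differential system. Since $x(0)\succ0$, the initial values of $M,\dots,M^{(k-1)}$ can be chosen so that $Mx+xM-d$ is flat at $0$. The function $G'z$ is also flat at $0$. The solution of the system therefore proves (R2).

For (R1) we use the classical smoothing argument (cf. [8], [2]). Along the trajectory, let $A=\partial_\zeta(a+B\hat z)$ and let $b$ be the $\zeta$-gradient of the running cost. Stationarity gives a costate $\psi$ of bounded variation with

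$$\hat z=-R^{-1}B^T\psi,\qquad\mathrm d\psi=-(A^T\psi+b)\,\mathrm dt+(\partial_\zeta g)^*\mathrm d\mu.$$

Thus $\hat z\in L^\infty$. Suppose that $\hat z\in W^{j,\infty}$ with $j\le k-2$. Define $B_0=B$ and $B_{i+1}=\dot B_i-AB_i$ for $i\le j$, so that $B_i\in W^{j+1-i,\infty}$. For $l\le k-2$,

$$\frac{\mathrm d}{\mathrm dt}(\partial_\zeta g_l\,B_i)=\partial_\zeta g_{l+1}B_i+\partial_\zeta g_l\,B_{i+1}.$$

Induction on $i$ gives $\partial_\zeta g_l\,B_i=0$ for $i\le j$ and $l+i\le k-2$. So the measure drops out of the derivative of $B_i^T\psi$:

$$\frac{\mathrm d}{\mathrm dt}(B_i^T\psi)=B_{i+1}^T\psi-B_i^Tb\qquad(i\le j).$$

Descending from $i=j$, we obtain $B_i^T\psi\in W^{j+1-i,\infty}$. Hence $\hat z\in W^{j+1,\infty}$. It follows that $\hat z\in W^{k-1,\infty}$, and $x^{(k)}=g_k+\Gamma\hat z$ gives (R1). □

**Example.** Let $T=[-1,1]$, $k=2$, $m_1,m_2>0$, and

$$x=t^2I+\tfrac1{12}|t|^3\operatorname{diag}(m_1,m_2).$$

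Minimize

$$f(u)=\tfrac12\int\operatorname{tr}(\ddot u^2)\,\mathrm dt-\alpha\,\dot u_{12}(0)^2$$

over the functions $u\in H^2(T,\mathbb S^2)$ with $u\succeq0$ whose values and first derivatives at $\pm1$ agree with those of $x$.

The point $x$ is stationary with $\mu=\operatorname{diag}(m_1,m_2)\delta_0$. Conditions (R1)–(R3) and (RC) hold. The critical directions in $\ker H'$ are those that are flat at $\pm1$ and vanish at $0$. By Proposition 4.1(ii),

$$\Psi(d)=\frac{m_1}4\dot d_{11}(0)^2+\frac{m_2}4\dot d_{22}(0)^2+\frac{m_1m_2}{m_1+m_2}\dot d_{12}(0)^2.$$

Among these directions, the least value of $\int\ddot d_{12}^{\,2}\,\mathrm dt$ under the normalization $\dot d_{12}(0)=1$ is $8$. It is attained at $d_{12}=t(1-|t|)^2$. Hence quadratic growth holds exactly when

$$\alpha<8+\frac{m_1m_2}{m_1+m_2},$$

and $x$ is not a local minimizer when $\alpha$ exceeds this value. The Hessian alone gives the threshold $8$, and adding the scalar touch point terms of the two diagonal entries does not change it.
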